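\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Rx}{\mathbb{R}[\mathbf{x}]}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Supp}{Supp}

\title{An elementary convergence proof for the ideal-sparse moment relaxations of completely positive tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Huang and Bai for the ideal-sparse moment relaxations of the completely positive tensor decomposition problem. First, one orthogonal projection shows that, for a generic objective, every minimizer of the relaxation of infinite level is flat. Then, infeasibility detection and asymptotic convergence follow by compactness, and finite convergence follows because flatness passes from a sum to its summands. The proof needs no Positivstellensatz, no duality theory and no external theorem on representing measures. It also removes the sum of squares assumptions on the objective, and it shows that for a tensor of order $m$ the limits are flat from order $m+1$ on.
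\end{abstract}

\noindent\textbf{Key words.} Completely positive tensor, moment relaxation, ideal-sparsity, flatness

\smallskip
\noindent\textbf{MSC codes.} 15A69, 44A60, 90C22

\section{Introduction}
Let $m\ge2$ and $n\ge1$ be integers, and write $S^m(\R^n)$ for the space of real symmetric tensors of order $m$ and dimension $n$. Following Qi et al.\ \cite{QXX}, we call $\A\in S^m(\R^n)$ completely positive when
\[
\A=\bv_1^{\otimes m}+\cdots+\bv_r^{\otimes m}
\]
for some nonnegative vectors $\bv_1,\dots,\bv_r\in\R^n$. The decomposition problem asks for such vectors, or for a certificate that there are none.

Nie \cite{Nie} solved truncated moment problems by semidefinite relaxations with a random objective, and Fan and Zhou \cite{FZ} applied his method to completely positive tensors. Korda et al.\ \cite{KLMS} showed that constraints $x_ix_j=0$ allow a moment problem to be split over the maximal cliques of a graph. Huang and Bai \cite{HB} carried this ideal-sparsity over to tensors by means of multi-hypergraphs. Their main theorem \cite[Theorem 4.10]{HB} says that the resulting hierarchy detects every tensor that is not completely positive, has flat limits for the other tensors, and converges finitely whenever the dense hierarchy does.

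The proof in \cite{HB} uses the convergence theorem for the dense hierarchy, strong duality, an equivalence of two optimization problems over measures, and the flat extension theorem of Curto and Fialkow \cite{CF00}. For the flatness of the limits it appeals to Lemma 3.5, Proposition 5.2 and the proof of Theorem 5.3 in \cite{Nie}. On that route, a limit is first represented by a measure through Putinar's theorem \cite{Put}. The support is then shown to be finite, using a Tchakaloff-type theorem and a bound on the number of zeros of a zero-dimensional ideal. Flatness comes last. Later treatments of dense relaxations \cite{HNW,HNY} also rely on \cite{Nie}.

We prove flatness first, directly for linear functionals, and the intermediate steps become unnecessary. Let $L$ minimize a generic objective at infinite level. Take a polynomial of degree $m+1$, and subtract its orthogonal projection, with respect to $L$, onto the forms of degree $m$. If $q$ is the remainder, then the functionals $g\mapsto L((1\pm\epsilon q)g)$ are also minimizers. Genericity forces $L(q^2)=0$, and this is flatness. Apart from basic linear algebra and the Bolzano--Weierstrass theorem, we use only one result without proof:
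\begin{quote}
A real-valued concave function on a finite-dimensional real vector space is differentiable outside a set of Lebesgue measure zero \cite[Theorem 25.5]{Roc}.
\end{quote}

Several ideas in the argument are borrowed. The perturbation by $1\pm\epsilon q$ is the device of Naimark and Douglas for extremal measures; see \cite{Dou} and \cite[section 2]{CF02}. Its analogue for functionals with one normalizing constraint underlies the pure state method; see Burgdorf et al.\ \cite[section 4]{BSS}. The generic objective is due to Nie, whose proof of \cite[Lemma 3.5]{Nie} also reduces polynomials to the prescribed monomials, in his case on the support of an atomic measure. Lemma~\ref{lem:compact} is a standard compactness argument (compare \cite{Tac}). Lemma~\ref{lem:atomic} is a case of the Curto--Fialkow theorem, which we prove by the known method of multiplication operators (see, e.g., \cite{BK}). Parts (i) and (ii) of Lemma~\ref{lem:sum} come from \cite{KLMS,HB} and are reproved here. Our contribution is the direct proof of flatness in Lemma~\ref{lem:generic}, and its use in place of the representation theorems.

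Section~\ref{sec:prelim} writes the dense relaxations in terms of functionals. Section~\ref{sec:flat} proves the flatness of generic minimizers. The convergence theorem is stated and proved in section~\ref{sec:sparse}, and section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Put $[n]=\{1,\dots,n\}$ and $\x=(x_1,\dots,x_n)$, and let $\be_j$ be the $j$th unit vector. The polynomials of degree at most $t$ form the space $\Rx_t$, and $\Rx_\infty=\Rx$. The forms of degree $m$ form the space $H_m$. For a linear functional $L$ on polynomials, $L|_t$ is its restriction to $\Rx_t$. The set of indices of the nonzero entries of a vector $\bv$ is $\Supp(\bv)$. For $U\subseteq[n]$, we write $\x(U)=(x_j)_{j\in U}$, and $f|_U$ is the polynomial in $\x(U)$ obtained from $f$ by setting the other variables to zero.

We fix $\A\in S^m(\R^n)$, an integer $d>m$ and an objective $F\in\Rx_d$. For $\alpha=\be_{i_1}+\cdots+\be_{i_m}$, put $a_\alpha=\A_{i_1,\dots,i_m}$. Finally, let
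\[
K=\{\bv\in\R^n:\ \bv\ge0,\ \bv^T\bv=1\},\qquad t_0=\max\{\lceil\deg(F)/2\rceil,\lceil m/2\rceil\}.
\]

\subsection{Dense moment relaxations}
We identify a truncated multisequence $(z_\alpha)_{|\alpha|\le2t}$ with the linear functional $L$ on $\Rx_{2t}$ given by $L(\x^\alpha)=z_\alpha$. For an integer $t\ge m/2$, or for $t=\infty$, let $\Omega_t$ be the set of such functionals with
\begin{align}
L(q^2)&\ge0 &&(q\in\Rx_t),\label{P1}\\
L((\x^T\x-1)f)&=0 &&(f\in\Rx_{2t-2}),\label{P2}\\
L(x_jq^2)&\ge0 &&(q\in\Rx_{t-1},\ j\in[n]),\label{P3}\\
L(\x^\alpha)&=a_\alpha &&(|\alpha|=m).\label{P4}
\end{align}
Conditions \eqref{P1}--\eqref{P3} are exactly the moment and localizing matrix constraints of \cite{HB}. The dense relaxation of level $t\ge t_0$ is
\begin{equation}\label{dense}
\xi_t:=\min\{L(F):\ L\in\Omega_t\}.
\end{equation}

A functional on $\Rx$ is \emph{atomic} if it is a finite, possibly empty, sum $L(f)=\sum_i\lambda_if(\bv_i)$ with $\lambda_i>0$ and $\bv_i\in K$. It then satisfies \eqref{P1}--\eqref{P3}, and \eqref{P4} reads $\A=\sum_i\lambda_i\bv_i^{\otimes m}$. After normalizing the vectors of a decomposition, we see that
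\begin{equation}\label{cp}
\A\text{ is completely positive}\iff\Omega_\infty\text{ contains an atomic functional}.
\end{equation}

\subsection{The flatness condition}
Let $L$ satisfy \eqref{P1}, and put $M_s(L)=(L(\x^{\beta+\gamma}))_{|\beta|,|\gamma|\le s}$. For an integer $1\le s\le t$, we say that $L$ is \emph{flat at $s$} if $\rank M_s(L)=\rank M_{s-1}(L)$. This is the rank condition of \cite{HB}, where the gap $d_K$ equals $1$.

By the Cauchy--Schwarz inequality, $N_L:=\{q\in\Rx_t:L(q^2)=0\}$ is the kernel of the bilinear form $(f,g)\mapsto L(fg)$. Hence
\[
W_L:=\Rx_t/N_L,\qquad\langle[f],[g]\rangle:=L(fg),
\]
is an inner product space. Since $M_s(L)$ is a Gram matrix, its rank is the dimension of the image of $\Rx_s$ in $W_L$. Therefore
\begin{equation}\label{flat}
L\text{ is flat at }s\iff\Rx_s\subseteq\Rx_{s-1}+N_L.
\end{equation}

\section{Feasible functionals and their flatness}\label{sec:flat}
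In this section the level $t$ may be finite or infinite.

\subsection{Consequences of the sphere constraint}
\begin{lemma}\label{lem:sphere}
Let $L$ satisfy \eqref{P1} and \eqref{P2}.
\begin{enumerate}
\item[(i)] $|L(\x^\alpha)|\le L(1)$ for all $|\alpha|\le2t$.
\item[(ii)] If $q\in N_L\cap\Rx_{t-1}$, then $x_jq\in N_L$ for all $j$.
\item[(iii)] If $L$ is flat at $s<t$, then it is flat at $s+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $q\in\Rx_{t-1}$ we have $\sum_jL((x_jq)^2)=L(q^2)$, so $0\le L((x_jq)^2)\le L(q^2)$. This gives (ii). By induction it also gives $L(\x^{2\beta})\le L(1)$ for $|\beta|\le t$. Writing $\alpha=\beta+\gamma$ with $|\beta|,|\gamma|\le t$, we get (i) from the Cauchy--Schwarz inequality. For (iii), multiply the inclusion in \eqref{flat} by each $x_j$. The elements of $N_L$ that occur in it have degree at most $s\le t-1$, so (ii) applies.
\end{proof}

\begin{lemma}\label{lem:compact}
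There is a constant $C$, depending only on $\A$, such that $|L(\x^\alpha)|\le C$ whenever $t\ge2$, $L\in\Omega_t$ and $|\alpha|\le2t$. Every sequence $L^i\in\Omega_{t_i}$ with $t_i\to\infty$, where $t_i=\infty$ is allowed, has a subsequence that converges at each polynomial to a member of $\Omega_\infty$.
\end{lemma}
\begin{proof}
If $m$ is even, then $L(1)=L((\x^T\x)^{m/2})$. If $m$ is odd, we use $0\le L(x_j\|\x-\be_j\|^2)=2L(x_j)-2L(x_j^2)$ to get
\[
L(1)=\sum_jL(x_j^2)\le\sum_jL(x_j)=\sum_jL\bigl(x_j(\x^T\x)^{(m-1)/2}\bigr).
\]
In both cases the last expression is a number $C$ fixed by \eqref{P4}, and Lemma~\ref{lem:sphere}(i) gives the bound. A diagonal subsequence therefore converges at every monomial. Each of the conditions \eqref{P1}--\eqref{P4} passes to the limit.
\end{proof}

\begin{lemma}\label{lem:atomic}
If $L\in\Omega_t$ is flat at some $s\le t$, then $L$ is the restriction of an atomic member of $\Omega_\infty$.
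\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sphere}(iii), each class in $W_L$ has a representative of degree at most $s-1\le t-1$. So $W_L$ is finite-dimensional, and by Lemma~\ref{lem:sphere}(ii) the rule $X_j[f]=[x_jf]$, for $f\in\Rx_{t-1}$, defines an operator on $W_L$. For $f,g\in\Rx_{t-1}$,
\[
\langle X_j[f],[g]\rangle=L(x_jfg),\qquad\langle X_i[f],X_j[g]\rangle=L(x_ix_jfg).
\]
Thus the $X_j$ are symmetric and commute. They are positive semidefinite by \eqref{P3}, and $\sum_jX_j^2=I$ by \eqref{P2}. Hence $W_L$ has an orthonormal basis $w_1,\dots,w_r$ with $X_jw_i=(\bv_i)_jw_i$, where each $\bv_i$ lies in $K$. For $f\in\Rx_t$ we have $[f]=f(X_1,\dots,X_n)[1]$, and so
\[
L(fg)=\sum_{i=1}^r\langle[1],w_i\rangle^2f(\bv_i)g(\bv_i)\qquad(f,g\in\Rx_t).
\]
The products $fg$ span $\Rx_{2t}$. So $L$ extends to an atomic functional, which inherits \eqref{P4}.
\end{proof}

\subsection{Minimizers of a generic objective}
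Suppose that $\Omega_\infty\ne\emptyset$, and define
\[
\varphi(G):=\min\{L(G):\ L\in\Omega_\infty\}\qquad(G\in\Rx_d).
\]
The minimum is attained by Lemma~\ref{lem:compact}, and $\varphi$ is concave because it is a minimum of linear functions. Call $G$ \emph{regular} if $\varphi$ is differentiable at $G$. By the result quoted in the introduction, almost every $G\in\Rx_d$ is regular.

\begin{lemma}\label{lem:generic}
Let $G$ be regular, and let $L\in\Omega_\infty$ satisfy $L(G)=\varphi(G)$. Then $L$ is flat at every $s\ge m+1$, and it is atomic.
\end{lemma}
\begin{proof}
The function $L|_d-\varphi$ is nonnegative and vanishes at $G$, so $L|_d$ is the derivative of $\varphi$ at $G$. The same holds for every minimizer. Hence all minimizers agree on $\Rx_d$.

Let $f\in\Rx_{m+1}$. Project $[f]$ orthogonally onto the finite-dimensional image of $H_m$ in $W_L$. This gives
\[
f=h+q,\qquad h\in H_m,\qquad L(qg)=0\quad(g\in H_m).
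\]
Write $q=\sum_\alpha q_\alpha\x^\alpha$, choose $\epsilon>0$ with $\epsilon\sum_\alpha|q_\alpha|\le1$, and set
\[
L_\pm(g):=L((1\pm\epsilon q)g)\qquad(g\in\Rx).
\]
These functionals satisfy \eqref{P2} because $L$ does, and \eqref{P4} by the choice of $q$. To check \eqref{P1} and \eqref{P3}, let $\sigma=u^2$ or $\sigma=x_ju^2$ with $u\in\Rx$. The functional $g\mapsto L(\sigma g)$ satisfies \eqref{P1} and \eqref{P2}, so $|L(\sigma\x^\alpha)|\le L(\sigma)$ by Lemma~\ref{lem:sphere}(i). It follows that $\epsilon|L(\sigma q)|\le L(\sigma)$, that is, $L_\pm(\sigma)\ge0$.

Thus $L_\pm\in\Omega_\infty$. Their average is $L$, so both are minimizers. Since $\deg q\le m+1\le d$, we obtain
\[
0=L_+(q)-L(q)=\epsilon L(q^2).
\]
Hence $f=h+q\in\Rx_m+N_L$, and $L$ is flat at $m+1$ by \eqref{flat}. Lemmas~\ref{lem:sphere}(iii) and~\ref{lem:atomic} finish the proof.
\end{proof}

\section{Ideal-sparse moment relaxations}\label{sec:sparse}
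\subsection{Splitting over the maximal cliques}
The edges of the support multi-hypergraph of $\A$ are the multisets $\{i_1,\dots,i_m\}$ with $\A_{i_1,\dots,i_m}\ne0$. Accordingly, $U\subseteq[n]$ is a \emph{clique} if $a_\alpha\neq0$ whenever $|\alpha|=m$ and $\Supp(\alpha)\subseteq U$. Let $V_1,\dots,V_p$ be the maximal cliques. The ideal-sparse relaxation of level $t\ge t_0$ in \cite{HB} has one functional $L_k$ on $\R[\x(V_k)]_{2t}$ for each $k\in[p]$:
\begin{equation}\label{sparse}
\begin{aligned}
\xi_t^{isp}:=\min\quad&\sum_{k=1}^pL_k(F|_{V_k})\\
\text{s.t.}\quad&\sum_{k=1}^pL_k(\x^\alpha|_{V_k})=a_\alpha\quad(|\alpha|=m,\ a_\alpha\ne0),\\
&L_k\text{ satisfies \eqref{P1}--\eqref{P3} in the variables }\x(V_k)\quad(k\in[p]).
\end{aligned}
\end{equation}
The \emph{sum} of a tuple $(L_1,\dots,L_p)$ is the functional $L(f)=\sum_kL_k(f|_{V_k})$ on $\Rx_{2t}$. The objective value of the tuple is then $L(F)$. The flatness condition for \eqref{sparse} asks that each $L_k$ be flat at some $s_k$ with $t_0\le s_k\le t$.

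\begin{lemma}\label{lem:sum}
The following hold for \eqref{sparse} at every level $t$.
\begin{enumerate}
\item[(i)] The sum of a feasible tuple belongs to $\Omega_t$.
\item[(ii)] If $L\in\Omega_\infty$ is atomic, then $L|_{2t}$ is the sum of a feasible tuple.
\item[(iii)] If the sum of a feasible tuple is flat at $s$, then so is each $L_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The map $f\mapsto f|_{V_k}$ is a ring homomorphism that does not raise degrees. It sends $x_j$ to $x_j$ or $0$, and $\x^T\x$ to $\x(V_k)^T\x(V_k)$. This gives \eqref{P1}--\eqref{P3}. If $a_\alpha\ne0$, then \eqref{P4} is a constraint of \eqref{sparse}. If $a_\alpha=0$, it holds because $\x^\alpha|_{V_k}=0$ for all $k$.

(ii) Write $L(f)=\sum_i\lambda_if(\bv_i)$. If $|\alpha|=m$ and $\Supp(\alpha)\subseteq\Supp(\bv_i)$, then $a_\alpha\ge\lambda_i\bv_i^\alpha>0$. So $\Supp(\bv_i)$ is a clique. Assign each $i$ to one $V_k\supseteq\Supp(\bv_i)$, and let $L_k$ consist of the terms assigned to $V_k$. This tuple is feasible and has sum $L|_{2t}$.

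(iii) Let $L$ be the sum, and let $f\in\R[\x(V_k)]_s$. By \eqref{flat}, $f=g+q$ with $g\in\Rx_{s-1}$ and $q\in N_L$. Then $f=g|_{V_k}+q|_{V_k}$ and $0\le L_k((q|_{V_k})^2)\le L(q^2)=0$. Now apply \eqref{flat} to $L_k$.
\end{proof}

\subsection{Asymptotic and finite convergence}
Huang and Bai assume that $F$ is a generic sum of squares in the sense of \cite{Nie}, that is, outside a set of measure zero. They also assume that $F$ and all $F|_{V_k}$ are interior points of the corresponding cones of sums of squares of degree at most $d$. The next theorem contains \cite[Theorem 4.10]{HB} item by item. It uses genericity only in item 4, and it does not use the other assumptions.

\begin{theorem}[Convergence]\label{thm:main}
Let $\A\in S^m(\R^n)$, $d>m$ and $F\in\Rx_d$.
\begin{enumerate}
\item Infeasibility of \eqref{sparse} at one level implies that $\A$ is not completely positive.
\item When $\A$ is not completely positive, \eqref{sparse} is feasible at only finitely many levels.
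\item When $\A$ is completely positive, \eqref{sparse} attains its minimum at every level $t\ge d/2$.
\item Let $\A$ be completely positive and let $F$ be regular, as almost every $F$ is. For each $t\ge d/2$, let $L^t$ be the sum of an optimizer of \eqref{sparse}. Then for every $s\ge m+1$ the sequence $\{L^t|_{2s}\}_{t\ge\max\{s,d/2\}}$ is bounded, and each of its accumulation points lies in $\Omega_s$ and is flat at $s$.
\item Suppose that the dense hierarchy converges finitely, that is, at some level $\hat t$ problem \eqref{dense} has an optimizer that is flat at some $s\le\hat t$. Then at every level $t\ge\hat t$, problem \eqref{sparse} has an optimizer whose components are all flat at $s,s+1,\dots,t$. In particular, this optimizer satisfies the flatness condition.
\end{enumerate}
\end{theorem}

\begin{proof}
1. If $\A$ is completely positive, then \eqref{cp} and Lemma~\ref{lem:sum}(ii) give a feasible tuple at every level.

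2. Suppose that \eqref{sparse} is feasible at infinitely many levels. Then $\Omega_\infty\ne\emptyset$ by Lemmas~\ref{lem:sum}(i) and~\ref{lem:compact}. Lemma~\ref{lem:generic}, applied to any regular $G$, gives an atomic member of $\Omega_\infty$. So $\A$ is completely positive by \eqref{cp}.

3. The feasible set is closed, and it is nonempty by item 1. We have $t\ge2$ because $d>m\ge2$. For a feasible tuple with sum $L$, Lemmas~\ref{lem:sum}(i) and~\ref{lem:compact} give $L_k(1)\le L(1)\le C$. By Lemma~\ref{lem:sphere}(i), every moment of $L_k$ is then at most $C$ in absolute value. The feasible set is therefore compact.

4. Boundedness follows from Lemmas~\ref{lem:sum}(i) and~\ref{lem:compact}. Choose $L^*\in\Omega_\infty$ with $L^*(F)=\varphi(F)$. It is atomic by Lemma~\ref{lem:generic}, so Lemma~\ref{lem:sum}(ii) gives
\[
L^t(F)=\xi_t^{isp}\le L^*(F)=\varphi(F).
\]
Let a subsequence of $\{L^t|_{2s}\}$ converge to $\omega$. By Lemma~\ref{lem:compact}, along a further subsequence $L^t$ converges to some $L\in\Omega_\infty$. Then $L|_{2s}=\omega$ and $L(F)\le\varphi(F)$. So $\omega\in\Omega_s$, and $L$ is a minimizer. By Lemma~\ref{lem:generic}, $L$ is flat at $s$, and hence so is $\omega$.

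5. By Lemma~\ref{lem:atomic}, the dense optimizer extends to an atomic $L\in\Omega_\infty$. The extension has the same matrix $M_s$, so by Lemma~\ref{lem:sphere}(iii) it is flat at every order from $s$ on. For $t\ge\hat t$, Lemma~\ref{lem:sum}(ii) gives a feasible tuple with sum $L|_{2t}$ and value $L(F)=\xi_{\hat t}$. This tuple is optimal, because by Lemma~\ref{lem:sum}(i) the sum of any feasible tuple restricts to a member of $\Omega_{\hat t}$. Its components are flat at $s,\dots,t$ by Lemma~\ref{lem:sum}(iii).
\end{proof}

The following two remarks are not needed for the theorem.

\begin{remark}
In item 4 the whole sequence converges, because the minimizer over $\Omega_\infty$ is unique. Indeed, let $L'$ and $L''$ be minimizers with average $L$. Lemma~\ref{lem:generic} gives $\Rx=\Rx_m+N_L$. The two functionals agree on $\Rx_m\subseteq\Rx_d$. Both vanish on $N_L$, since $N_L\subseteq N_{L'}\cap N_{L''}$. Hence $L'=L''$.
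\end{remark}

\begin{remark}
Let $\A$ be completely positive. Let $val$ and $val^{isp}$ be the optimal values of \eqref{dense} and \eqref{sparse} when the functionals are required to be integrals against nonnegative measures on the nonnegative parts of the unit spheres. By Lemma~\ref{lem:sum}, each value is the infimum of $L(F)$ over a subset of $\Omega_\infty$ that contains all atomic members. So $val=val^{isp}=\varphi(F)$ for regular $F$. All three are finite concave, hence continuous, functions of $F$, so the equality holds for every $F$, as in \cite[Theorem 4.5]{HB}.

For regular $F$, item 5 therefore also covers finite convergence in the sense of values. If $\xi_{\hat t}=val$, then $L^*|_{2t}$ is a flat optimizer of \eqref{dense} for every $t\ge\max\{\hat t,m+1\}$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
We have derived the convergence theorem for the ideal-sparse hierarchy from the flatness of generic minimizers at infinite level, which takes one projection to prove. The argument gives explicit thresholds: the limits are flat from order $m+1$ on, whatever $n$ and $d$ are, and the sparse hierarchy has a flat optimizer no later than the dense one. As in \cite{HB}, finite convergence is conditional on that of the dense hierarchy. Since the proof rests on compactness, it does not bound the level at which infeasibility is detected.

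\end{document}
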